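\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}\medskip}
\newcommand{\seeproof}{\noindent\textbf{Proof}: See Section~\ref{sec:proofs}.\medskip}

\title{\bf Subset multivariate changepoint segmentation in quadratic time, with no loss of likelihood and the smallest possible penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A segmentation of $d$ series of length $n$ should say when changes occur and which variates each one affects. The natural estimator minimises a likelihood cost plus a charge for each changepoint and each affected variate, capped for dense changes. We show that this minimisation is NP-hard, even approximately. We then give an $\mathcal{O}(dn^2)$ algorithm, SPLIT, whose guarantee against every competing segmentation is exact in the likelihood and in the cap, for any data and any mixture of parametric models. Only the other two charges are inflated, by a constant for least squares and by at most an inverse Ackermann factor in general. For Gaussian data with an arbitrary mean matrix, SPLIT comes within a constant factor of an oracle which sees the noiseless signal and pays $\log n+\min\{p\log(e+d/\log n),\sqrt{d\log n}\}$ for a change in $p$ variates. No spacing or signal strength condition is needed, and we prove that no estimator can do this for a penalty of smaller order. We also obtain risk bounds for count and mixed data.
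\end{abstract}

\section{Introduction}\label{sec:intro}

For a single series, penalised likelihood gives a satisfactory solution to the multiple changepoint problem. The criterion can be minimised in quadratic time for any parametric model (Jackson et al., 2005; Killick et al., 2012). In the Gaussian case its minimiser obeys an oracle inequality for every signal, however close or weak the changes may be (Lebarbier, 2005).

Much less is available when there are many series and each change affects an unknown subset of them. Pickering (2016) wrote down the corresponding criterion, but his exact algorithm takes time exponential in the number of variates. Tickle et al.\ (2021) met the problem when analysing regional counts of terrorist incidents. Their method, SUBSET, charges $\min\{\beta+\alpha p,K\}$ for a change in $p$ variates and searches for one change at a time. Its theory covers a single change in Gaussian data, and its authors observe that neighbouring changes can corrupt the estimated affected sets.

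This leaves two questions. Can the full criterion be optimised in polynomial time, accurately enough for statistical purposes? And how small can the penalty be, if changepoints and affected sets are to be recovered together with no assumption on the signal?

We answer both. Although the criterion is hard to minimise, all of the approximation error can be moved into the penalty, at the computational cost of segmenting each series separately (Theorem~\ref{thm:main}). This yields an oracle inequality in which a dense change costs $\sqrt{d\log n}+\log n$, the price of merely detecting it, although estimating its size would cost $d$ (Theorem~\ref{thm:oracle}). Finally, the piecewise linear shape of the SUBSET penalty is that of the smallest penalty for which any method has such a guarantee (Theorem~\ref{thm:lower}).

\section{Background}\label{sec:background}

Detection of one change in a high-dimensional Gaussian mean is well understood (Enikeeva and Harchaoui, 2019; Liu et al., 2021). For several changes, Pilliat et al.\ (2023) and Moen et al.\ (2024) attain the optimal detection rate; see also Maeng et al.\ (2026). Those two guarantees concern the change times, and they measure the strength of a change through its distance to the nearest change in any variate. Affected variates have recently been studied through componentwise scans (Bastian et al., 2026) and through testing after a change has been found (Peng et al., 2026). Oracle inequalities avoid spacing conditions, but the familiar ones bound the error in estimating the mean, and so pay $d$ for each dense change (e.g.\ Arlot et al., 2019).

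We now set up the problem. Variate $i\in\{1,\dots,d\}$ has observations $y_{i,1},\dots,y_{i,n}$ and its own model $g_i(\cdot|\mu)$. Let $\ell_{i,t}(\mu)=-2\log g_i(y_{i,t}|\mu)$. For an interval $J=(u,v]=\{u+1,\dots,v\}$ put
\[
\C_i(J)=\C_i(u,v)=\min_\mu\sum_{t\in J}\ell_{i,t}(\mu),\qquad \C_i(u,u)=0 .
\]
We assume only that these minima are finite and attained. By \emph{least squares} we mean that $\ell_{i,t}(\mu)=(y_{i,t}-\mu)^2$ for all variates. Write $\C_i(u,v;P)$ for the total cost of the pieces obtained by cutting $(u,v]$ at the points of $P$, where a cut at $t$ separates $t$ from $t+1$. We repeatedly use the fact that adding a cut never increases the cost.

A \emph{segmentation} $M=(D;P_1,\dots,P_d)$ consists of a set $D\subseteq\{1,\dots,n-1\}$ of dense changes and, for each variate, a set $P_i\subseteq\{1,\dots,n-1\}\setminus D$ of sparse changes. The affected set $\Sc_t$ contains every variate if $t\in D$, and equals $\{i:t\in P_i\}$ otherwise. Let $m(M)$ be the number of change times, that is, times with $\Sc_t\neq\emptyset$, and let $N(M)=\sum_i|P_i|$. For $\alpha,\beta,K\ge0$ define
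\[
\Cost(M)=\sum_{i=1}^d\C_i(0,n;D\cup P_i),\qquad
\Pen(M)=K|D|+\beta\{m(M)-|D|\}+\alpha N(M).
\]
Declaring a change dense cannot increase the cost. Minimising $\Cost+\Pen$ is therefore the same as minimising the cost with the SUBSET penalty $\min\{\beta+\alpha|\Sc_t|,K\}$ at each change.

Throughout, $C$ and $c$ denote positive absolute constants which may vary between occurrences, and $x_+=\max\{x,0\}$.

\section{SPLIT}\label{sec:method}

\subsection{Detecting Multiple Changepoints}\label{ssec:alg}

Our first result shows that some compromise is unavoidable.

\begin{theorem}\label{thm:hard}
There is an $\epsilon_0>0$ such that it is NP-hard to minimise $\Cost+\Pen$ to within a factor $1+\epsilon_0$, even for least squares with $\alpha=\beta=2$ and $K=20d$.
\end{theorem}
\seeproof

An ordinary constant-factor approximation would be of no statistical use. On noisy data the cost is of order $nd$, which is usually far larger than the difference between a good and a bad segmentation. Nor can $K$ be inflated freely. Noise alone reduces the cost by about $d$ at each dense change, so $K$ has to be respected up to terms of order $\sqrt{d\log n}+\log n$.

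We meet both requirements with SPLIT (\textbf{S}ubset \textbf{P}artitioning with the \textbf{L}ikelihood \textbf{I}n\textbf{T}act). For $u\le t\le v$ let
\[
G_i(u,t,v)=\C_i(u,v)-\C_i(u,t)-\C_i(t,v),\qquad
W(u,t,v)=\sum_{i=1}^d\{G_i(u,t,v)-12\alpha\}_+ .
\]

\noindent\textbf{Step 1 (candidates).} Set $u_0=0$. Given $u_{k-1}$, find the smallest $v\le n$ such that $W(u_{k-1},t,v)>6\beta$ for some $t$ with $u_{k-1}<t<v$. Call this \emph{alarm} $k$, and set $t_k=t$ and $u_k=v-1$. Stop when there is no such $v$. If there were $q$ alarms, put $u_{q+1}=n$ and
\[
T=\{t_k,\,u_k,\,u_k+1:1\le k\le q\}\setminus\{n\}.
\]
Write $T(u,v)=\{t\in T:u<t<v\}$.

\medskip\noindent\textbf{Step 2 (single variates).} For each $i$ and each $t\in T$ compute
\[
F_i(t)=\min_{P\subseteq T(0,t)}\{\C_i(0,t;P)+\alpha|P|\}.
\]

\noindent\textbf{Step 3 (dense changes).} For $u<v$ put $H_i(u,v)=\C_i(u,v)$ if $T(u,v)$ is empty. Otherwise let $u'$ and $v'$ be its first and last elements, and put
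\[
H_i(u,v)=\min\big\{\C_i(u,v),\ \C_i(u,u')+F_i(v')-F_i(u')+\C_i(v',v)+2\alpha\big\}.
\]
Choose $\hat D$ to minimise
\begin{equation}\label{eq:dp}
K|D|+\sum_{(u,v]}\Big\{\sum_{i=1}^dH_i(u,v)+\beta|T(u,v)|\Big\},
\end{equation}
where the outer sum runs over the pieces into which $D$ cuts $(0,n]$.

\medskip\noindent\textbf{Step 4 (affected sets).} For each $i$ choose $\hat P_i\subseteq T\setminus\hat D$ to minimise $\C_i(0,n;\hat D\cup P)+\alpha|P|$. Return $\hat M=(\hat D;\hat P_1,\dots,\hat P_d)$.

\medskip
Let $\kappa=1$ for least squares. For other models let $\kappa\ge1$ be the inverse Ackermann function of $n$, which grows more slowly than any iterated logarithm.

\begin{theorem}\label{thm:main}
SPLIT uses $\mathcal{O}(dn^2)$ segment cost evaluations and arithmetic operations. There is an absolute constant $C_0$ such that, for all data, all models, all $\alpha,\beta,K\geq0$ and every segmentation $M=(D;P_1,\dots,P_d)$,
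\[
\Cost(\hat M)+\Pen(\hat M)\le\Cost(M)+K|D|+C_0\{\beta\,m(M)+\kappa\,\alpha\,N(M)\}.
\]
\end{theorem}
\seeproof

The proof has two parts. A change of $M$ can be moved onto the candidate set at little cost, because no alarm was raised between consecutive $u_k$. Conversely, an alarm with no change of $M$ nearby identifies an improvement to $M$ which is large enough to pay for the candidates it created.

\subsection{Theory for a Change in Mean}\label{ssec:mean}

Suppose now that $n\ge3$, that least squares is used, and that
\begin{equation}\label{eq:model}
Y=\theta+\varepsilon,\qquad \theta\in\mathbb{R}^{d\times n}\text{ arbitrary},\qquad \varepsilon_{i,t}\text{ independent }N(0,1).
\end{equation}
Let $\Pi_M$ be the orthogonal projection which averages each variate over its segments under $M$. We judge a segmentation by the signal it leaves unexplained,
\[
B(M)=\|\theta-\Pi_M\theta\|^2,
\]
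in Frobenius norm. Missing a change, misplacing it, or omitting a variate from its affected set all contribute to $B$. Define
\[
L=\log n,\qquad A=\log(e+d/L),\qquad \psi(p)=L+\min\{Ap,\sqrt{dL}\}\quad(p\ge1),
\]
with $\psi(0)=0$ and $\psi(M)=\sum_t\psi(|\Sc_t|)$.

\begin{theorem}\label{thm:oracle}
In setting (\ref{eq:model}), let $\Lambda\ge300$ and run SPLIT with $\alpha=\Lambda A$, $\beta=\Lambda L$ and $K=d+\Lambda(L+\sqrt{dL})$. For every $\theta$, with probability at least $1-n^{-4}$,
\[
B(\hat M)+\frac{\Lambda}{2}\psi(\hat M)\le\min_M\Big\{\Big(1+\frac{600}{\Lambda}\Big)B(M)+C\Lambda\,\psi(M)\Big\}.
\]
\end{theorem}
\seeproof

There is no remainder term. In particular, on this event nothing is reported when nothing changes. The signal may drift, or contain any number of changes too weak to be seen.

To interpret the result, suppose that $\theta$ has changepoints $\tau_k$, at which the variates $i\in\Sc_{\tau_k}$ jump by $\Delta_{i,k}$. Let $\delta_{i,k}$ be the distance from $\tau_k$ to the nearest of $0$, $n$ and the other changes of variate $i$. Let $e_{i,k}\in[0,\infty]$ be the distance from $\tau_k$ to the nearest change which $\hat M$ assigns to variate $i$.

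\begin{corollary}\label{cor:loc}
On the event of Theorem~\ref{thm:oracle},
\[
\sum_k\sum_{i\in\Sc_{\tau_k}}\Delta_{i,k}^2\min\{\delta_{i,k},e_{i,k}\}+\Lambda\psi(\hat M)\le C\Lambda\sum_k\psi(|\Sc_{\tau_k}|).
\]
\end{corollary}
\seeproof

We next show that $\psi$ cannot be lowered at any value of $p$, whatever the computing time.

\begin{theorem}\label{thm:lower}
Let $R\ge1$, let $0=\pen(0)<\pen(1)\le\dots\le\pen(d)$, and put $\pen(M)=\sum_t\pen(|\Sc_t|)$. Suppose that some estimator $\tilde M$ satisfies, for every $\theta$ in setting (\ref{eq:model}),
\[
\mathbb{P}\Big(B(\tilde M)+\pen(\tilde M)\le R\min_M\{B(M)+\pen(M)\}\Big)\ge0.9 .
\]
Then $\pen(p)\ge c\,\psi(p)/R^2$ for all $p=1,\dots,d$.
\end{theorem}
\seeproof

By Theorem~\ref{thm:oracle}, the hypothesis holds for $\pen=\psi$ with $R$ an absolute constant. Thus $\psi$ is the smallest attainable penalty, up to constants, for all $d$ and all $n\geq3$.

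Corollary~\ref{cor:loc} bounds a sum over changes. Two further passes through the data, described in Section~\ref{sec:proofs}, give a guarantee for each change as well. A \emph{window} is an interval $(t-h,t+h]\subseteq(0,n]$ with $h\in\{1,2,4,\dots\}$. Its contrast in variate $i$ is
\[
\zeta_i=(2h)^{-1/2}\sum_{j=1}^h(\theta_{i,t+j}-\theta_{i,t+1-j}),
\]
and a change is \emph{inside} the window if it is at distance less than $h$ from $t$.

\begin{theorem}\label{thm:local}
In setting (\ref{eq:model}) there is a randomised estimator $\tilde M$, computable in $\mathcal{O}(dn^2)$ operations, such that with probability at least $1-2n^{-4}$:
\begin{enumerate}
\item[(i)] $B(\tilde M)+\psi(\tilde M)\le C\min_M\{B(M)+\psi(M)\}$;
\item[(ii)] $\sum_{i\in S}\zeta_i^2\le C\psi(|S|)$ for every window and every set $S$ of variates to which $\tilde M$ assigns no change inside that window.
\end{enumerate}
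\end{theorem}
\seeproof

If variate $i$ jumps by $\Delta_i$ at $t$ and has no other change inside the window, then $\zeta_i^2=h\Delta_i^2/2$. So every such change with $h\sum_{i\in S}\Delta_i^2>2C\psi(|S|)$ is found to within distance $h$.

\subsection{Theory for Count and Mixed Data}\label{ssec:mixed}

Theorem~\ref{thm:main} is deterministic, so it can be combined with other noise models. Suppose that the observations are independent, and that each variate follows one of these families: Gaussian with known variance, Poisson, binomial, negative binomial with known over-dispersion, or gamma with known shape. The family is known and may differ between variates. We parametrise by the mean, allowing point masses at the boundary.

Let the means $\theta_{i,t}$ have changepoints $\tau_k$ with affected sets $\Sc_{\tau_k}$. Let $\hat\theta$ consist of the sample means over the segments of $\hat M$. Write $\mathfrak{h}_i^2(\mu,\mu')=\int\{\sqrt{g_i(\cdot|\mu)}-\sqrt{g_i(\cdot|\mu')}\}^2$ for the squared Hellinger distance.

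\begin{theorem}\label{thm:mixed}
Let $n\geq3$, and run SPLIT with $\alpha=\Lambda A$, $\beta=\Lambda L$ and $K=\Lambda(d+L)$, where $\Lambda$ exceeds a suitable absolute constant. With probability at least $1-n^{-4}$,
\[
\sum_{i,t}\mathfrak{h}_i^2(\theta_{i,t},\hat\theta_{i,t})+\tfrac12\Pen(\hat M)\le C(d+L)+C\Lambda\sum_k\big[L+\min\{\kappa A|\Sc_{\tau_k}|,d\}\big].
\]
\end{theorem}
\seeproof

The parameters are unrestricted, so the counts may be arbitrarily low. This is a bound for estimating the parameters, which is why a dense change costs $d$ here. We do not claim an analogue of Theorem~\ref{thm:oracle} for these families.

\subsection{Relationship to Other Multivariate Changepoint Methods}\label{ssec:other}

The statistic $W$ is the sparse statistic of Tickle et al.\ (2021), and Step 4 is essentially their post-processing step. Scanning over expanding intervals is also familiar (e.g.\ Anastasiou and Fryzlewicz, 2022). When $d\ge L^2$, the values of $\alpha$, $\beta$ and $K-d$ in Theorem~\ref{thm:oracle} have the same orders as those proposed for SUBSET. Fisch et al.\ (2022) minimise a related criterion exactly. Their series return to a fixed baseline between anomalies, which removes the coupling behind Theorem~\ref{thm:hard}.

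The detection rate of Pilliat et al.\ (2023) and Moen et al.\ (2024), in its worst case over spacings, is $L+p\log(1+\sqrt{dL}/p)$. For fixed $\eta>0$ this has the same order as $\psi(p)$ outside the band $L(d/L)^{1/2-\eta}<p<\sqrt{dL}$. Within the band $\psi$ can be larger by a logarithmic factor, and Theorem~\ref{thm:lower} shows that an oracle inequality with affected sets must pay it. Those papers also ensure that the number of changes is not overestimated. We control $\psi(\hat M)$ only up to a constant.

The use of a penalty of the form ``dimension plus fluctuation'' to work at the testing scale goes back to Laurent and Massart (2000), and the proof of Theorem~\ref{thm:oracle} uses their idea. Without the cap, our criterion resembles the joint replenishment problem of inventory theory. That problem is hard (Arkin et al., 1989; Nonner and Souza, 2009) and has multiplicative approximations (Levi et al., 2006), which would not suffice here for the reason given in Section~\ref{ssec:alg}. Guarantees that are exact in one part of an objective appear in facility location (Jain and Vazirani, 2001). To our knowledge, neither Theorem~\ref{thm:main} nor the identification of the smallest penalty has appeared before.

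\section{Conclusions}\label{sec:conc}

The subset penalised likelihood is NP-hard to minimise, but quadratic time is enough to match its minimum with a larger penalty and no loss in the likelihood. For Gaussian data this recovers changepoints and affected sets as well as a noiseless oracle, up to a constant, at the smallest penalty for which this is possible.

Our constants are far from optimised and we have not studied SPLIT numerically. The statistical results assume independent observations and known nuisance parameters, although Theorem~\ref{thm:main} assumes neither. We do not know whether the factor $\kappa$ is necessary for general likelihoods.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.} 237.
\item Alon, N. and Schieber, B. (1987). Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University.
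\item Anastasiou, A. and Fryzlewicz, P. (2022). Detecting multiple generalized change-points by isolating single ones. \emph{Metrika} 85.
\item Arkin, E., Joneja, D. and Roundy, R. (1989). Computational complexity of uncapacitated multi-echelon production planning problems. \emph{Oper. Res. Lett.} 8.
\item Arlot, S., Celisse, A. and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. \emph{J. Mach. Learn. Res.} 20.
\item Bastian, P., Tieplova, D., D\"ornemann, N. and Kutta, T. (2026). Change point detection and localization in high-dimensional time series. arXiv:2608.14344.
\item Birg\'e, L. (2001). An alternative point of view on Lepski's method. \emph{IMS Lecture Notes Monogr. Ser.} 36.
\item Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. \emph{Ann. Statist.} 47.
\item Fisch, A. T. M., Eckley, I. A. and Fearnhead, P. (2022). Subset multivariate collective and point anomaly detection. \emph{J. Comput. Graph. Statist.} 31.
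\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Jackson, B. et al.\ (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Process. Lett.} 12.
\item Jain, K. and Vazirani, V. V. (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM} 48.
\item Killick, R., Fearnhead, P. and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. \emph{J. Amer. Statist. Assoc.} 107.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\item Lebarbier, E. (2005). Detecting multiple change-points in the mean of Gaussian process by model selection. \emph{Signal Process.} 85.
\item Levi, R., Roundy, R. and Shmoys, D. (2006). Primal-dual algorithms for deterministic inventory problems. \emph{Math. Oper. Res.} 31.
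\item Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49.
\item Maeng, H., Wang, T. and Fryzlewicz, P. (2026). High-dimensional sparsity-adaptive multiple change-point detection. arXiv:2607.20928.
\item Moen, P. A. J., Glad, I. K. and Tveten, M. (2024). Efficient sparsity adaptive changepoint estimation. \emph{Electron. J. Stat.} 18.
\item Narasimhan, G. and Smid, M. (2007). \emph{Geometric Spanner Networks}. Cambridge University Press.
\item Nonner, T. and Souza, A. (2009). Approximating the joint replenishment problem with deadlines. \emph{Discrete Math. Algorithms Appl.} 1.
\item Peng, C., Wu, M., Yan, Q., Chen, D. and Shen, Z. (2026). ARM: detector-agnostic changepoint attribution with finite-sample error control. arXiv:2608.01691.
\item Pickering, B. (2016). \emph{Changepoint Detection for Acoustic Sensing Signals}. PhD thesis, Lancaster University.
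\item Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.} 17.
\item Tickle, S. O., Eckley, I. A. and Fearnhead, P. (2021). A computationally efficient, high-dimensional multiple changepoint procedure with application to global terrorism incidence. \emph{J. R. Stat. Soc. A} 184. arXiv:2011.03599.
\item Yao, A. C. (1982). Space-time tradeoff for answering range queries. \emph{Proc. 14th ACM STOC}.
\end{list}}

\pagebreak
\begin{center}{\Large Supplementary Material}\end{center}
\appendix

\section{Preliminary Lemmas}\label{sec:lemmas}

We begin with two known results.

\begin{lemma}[Laurent and Massart, 2000; Birg\'e, 2001]\label{lem:chi}
Let $X\sim\chi^2_k(\nu)$ and $x>0$. Each of the events
\[
X<k+\nu-2\sqrt{(k+2\nu)x}\qquad\text{and}\qquad X>k+\nu+2\sqrt{(k+2\nu)x}+2x
\]
has probability at most $e^{-x}$. In particular, $\mathbb{P}(\chi^2_k>2k+3x)\le e^{-x}$.
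\end{lemma}

\begin{lemma}[Yao, 1982; Alon and Schieber, 1987; see Narasimhan and Smid, 2007, Chapter 12]\label{lem:yao}
For any finite set $V$ of integers there is a collection of at most $C|V|$ intervals with endpoints in $V$ such that every interval $(a,b]$ with $a,b\in V$ is a disjoint union of at most $C\,\mathrm{ack}(|V|)$ of them. Here $\mathrm{ack}\geq1$ is the inverse Ackermann function.
\end{lemma}

The next three lemmas concern the algorithm. We call $I_k=(u_{k-1},u_k]$, for $1\le k\le q+1$, the \emph{blocks}. By Step 1,
\begin{equation}\label{eq:quiet}
W(u_{k-1},a,b)\le6\beta\qquad\text{whenever }u_{k-1}\le a\le b\le u_k .
\end{equation}

\begin{lemma}\label{lem:H}
For all $i$ and $u<v$,
\[
\min_{P\subseteq T(u,v)}\{\C_i(u,v;P)+\alpha|P|\}\le H_i(u,v)\le\min_{P\subseteq T(u,v)}\{\C_i(u,v;P)+4\alpha|P|\}.
\]
\end{lemma}

\begin{lemma}\label{lem:paths}
Let $V\subseteq\{0,\dots,n\}$. There is a collection $\mathcal{E}$ of at most $C|V|$ intervals with endpoints in $V$ with the following property. Each interval $J$ with endpoints in $V$ has a partition into members $J_1,\dots,J_r$ of $\mathcal{E}$ such that, for every variate $i$, every $\mu$ with finite loss on $J$ and every $x\ge0$,
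\[
w(J)\le C\kappa x+2\sum_{j=1}^r\{w(J_j)-x\}_+,\qquad\text{where } w(J)=\sum_{t\in J}\ell_{i,t}(\mu)-\C_i(J).
\]
\end{lemma}

\begin{lemma}\label{lem:round}
For every $M=(D;P_1,\dots,P_d)$ there is a segmentation $M^\circ=(D;P_1^\circ,\dots,P_d^\circ)$ with $N(M^\circ)\le2N(M)$ and
\[
\Cost(M^\circ)\le\Cost(M)+C\{\beta m(M)+\kappa\alpha N(M)\},
\]
in which each sparse change is an endpoint of a block containing a change time of $M$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:H}}: Assume that $T(u,v)$ is non-empty, as otherwise all three quantities are equal. Let
\[
f=\min_{P\subseteq T(u',v')}\{\C_i(u',v';P)+\alpha|P|\}.
\]
Cutting the optimal segmentation for $F_i(v')$ at $u'$ gives $F_i(u')+f\le F_i(v')$. Joining the optimal segmentations for $F_i(u')$ and $f$ gives $F_i(v')\le F_i(u')+f+\alpha$. So, with $z=\C_i(u,u')+f+\C_i(v',v)$, the second term in the definition of $H_i$ lies between $z+2\alpha$ and $z+3\alpha$.

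Adding $u'$ and $v'$ to the optimal set for $f$ shows that the left-hand minimum is at most $z+2\alpha$. It is also at most $\C_i(u,v)$, which proves the first inequality. The second is clear for $P=\emptyset$. For $P\ne\emptyset$,
\[
z+3\alpha\le\C_i(u,v;P\cup\{u',v'\})+\alpha|P|+3\alpha\le\C_i(u,v;P)+4\alpha|P|,
\]
as required. \QEDB

\noindent\textbf{Proof of Lemma~\ref{lem:paths}}: Since $\C_i(J)\ge\sum_j\C_i(J_j)$, any partition satisfies
\[
w(J)\le\sum_jw(J_j)\le rx+\sum_j\{w(J_j)-x\}_+ .
\]
For general models the result therefore follows from Lemma~\ref{lem:yao}.

For least squares we use a compressed dyadic tree, a standard device in computational geometry. Call a dyadic set $Q=\{j2^l,\dots,(j+1)2^l-1\}$ \emph{branching} if its left and right halves meet $V$ in non-empty sets $V'$ and $V''$. There are $|V|-1$ such sets. For each, place in $\mathcal{E}$ the three intervals
\[
(\max V',\max V''],\qquad(\max V',\min V''],\qquad(\min V',\min V''].
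\]
Each has length less than $|Q|$. Each also contains the first point of the right half of $Q$, which is a multiple of $|Q|/2$.

Let $J=(a,b]$, and let $Q_0$ be the smallest dyadic set containing $a$ and $b$. As $Q$ grows through the dyadic sets from $\{a\}$ to the left half of $Q_0$, the point $\max(V\cap Q)$ at each step either stays fixed or moves right along a member of $\mathcal{E}$. In the same way, $\min(V\cap Q)$ moves left from $b$ as $Q$ grows from $\{b\}$ to the right half of $Q_0$. The middle interval of $Q_0$ joins the two paths.

This partitions $J$, with at most two pieces for each size of $Q$. At most one piece has $|Q|\ge2|J|$, because $J$ contains at most one multiple of the least power of two that is at least $|J|$. Hence the weights $\omega_j=(|J_j|/|J|)^{1/2}$ satisfy
\[
\sum_j\omega_j^2=1,\qquad\sum_j\omega_j\le1+2\sum_{l\ge0}2^{(1-l)/2}<11 .
\]
For least squares, $w(J)=|J|^{-1}\{\sum_{t\in J}(y_{i,t}-\mu)\}^2$. The triangle and Cauchy--Schwarz inequalities give
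\[
\sqrt{w(J)}\le\sum_j\omega_j\sqrt{w(J_j)}\le11\sqrt x+\Big[\sum_j\{w(J_j)-x\}_+\Big]^{1/2}.
\]
Squaring gives the result with $\kappa=1$. \QEDB

\noindent\textbf{Proof of Lemma~\ref{lem:round}}: Let $P_i^\circ$ consist of both endpoints of every block that contains a point of $P_i$, omitting $0$, $n$ and the points of $D$. Then $|P_i^\circ|\le2|P_i|$. Let $\hat\mu_{i,k}$ attain $\C_i(I_k)$, and for $J\subseteq I_k$ put
\[
w_i(J)=\sum_{t\in J}\ell_{i,t}(\hat\mu_{i,k})-\C_i(J).
\]

First take $J=(a,b]\subseteq I_k=(u,v]$. Splitting the loss of $\hat\mu_{i,k}$ at $a$ and $b$ gives
\[
\C_i(u,v)\ge\C_i(u,a)+\C_i(a,b)+w_i(J)+\C_i(b,v),
\]
that is, $w_i(J)\le G_i(u,a,b)+G_i(u,b,v)$. By (\ref{eq:quiet}),
\begin{equation}\label{eq:pair}
\sum_{i=1}^d\{w_i(J)-24\alpha\}_+\le12\beta .
\end{equation}

Now add the cuts $P_i$ to $D\cup P_i^\circ$. The result costs at most $\C_i(0,n;D\cup P_i)$. A segment which is split in this process lies within one block $I_k$, and its cost before splitting is at most the loss of $\hat\mu_{i,k}$ on it. Let $\mathcal{J}_i$ be the set of pieces into which such segments are split. These pieces are disjoint, $|\mathcal{J}_i|\le2|P_i|$, and
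\[
\Cost(M^\circ)\le\Cost(M)+\sum_{i=1}^d\sum_{J\in\mathcal{J}_i}w_i(J).
\]

For each block containing a change time of $M$, let $V_k$ consist of its two endpoints and the change times in it, so that $\sum_k|V_k|\le3m(M)$. Every piece in that block has its endpoints in $V_k$. Apply Lemma~\ref{lem:paths} to $V_k$ with $x=24\alpha$, obtaining a collection $\mathcal{E}_k$. As the members of $\mathcal{J}_i$ are disjoint, each variate uses each member of $\mathcal{E}_k$ at most once. Therefore
\[
\sum_i\sum_{J\in\mathcal{J}_i}w_i(J)\le C\kappa\alpha N(M)+2\sum_k\sum_{J\in\mathcal{E}_k}\sum_i\{w_i(J)-24\alpha\}_+ .
\]
By (\ref{eq:pair}), the last term is at most $C\beta m(M)$. \QEDB

Our last lemma supplies the weights for the union bounds. We write $\emptyset$ for the segmentation with no changes.

\begin{lemma}\label{lem:kraft}
Let $x(M)=8Lm(M)+AN(M)$. Then $\sum_{S\subseteq\{1,\dots,d\}}e^{-A|S|}\le n$ and $\sum_{M\ne\emptyset}e^{-x(M)}\le2n^{-6}$.
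\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:kraft}}: The first sum is $(1+e^{-A})^d\le\exp(de^{-A})\le e^L$. At each time there is no change, a dense change, or a sparse change with a non-empty affected set. Hence $\sum_Me^{-x(M)}\le(1+n^{-7})^{n-1}\le1+2n^{-6}$. \QEDB

\section{Proofs of Main Results}\label{sec:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:hard}}: Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than one (Alimonti and Kann, 2000). Take a cubic graph with $v\geq4$ vertices and minimum cover size $v^*$. It has $3v/2$ edges, so $v^*\ge v/2$.

Put $n_1=v(2v+1)$, $n_0=20n_1^2$ and $\eta=1/n_1$. The time axis consists of $n_0$ points, then one \emph{zone} of $2v+1$ points for each vertex, then $n_0$ further points. Each edge gives two identical variates, so $d=3v$. These variates equal $0$ up to time $n_0$ and $\eta$ afterwards, except that a spike of height $2$ is added at the centre of the zone of each endpoint of the edge.

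Given a minimum cover, cut each variate just before and just after the spike of one covering endpoint. Fit $0$ to the left of that spike, $\eta$ to its right, and the spike itself exactly. The cost is at most $(2+\eta)^2+n_1\eta^2\le4+6\eta$ per variate. The minimum of $\Cost+\Pen$ is therefore at most
\[
3v(8+6\eta)+4v^*\le24v+4v^*+2 .
\]

Conversely, take a segmentation with value $\Phi\le(1+\epsilon)(24v+4v^*+2)$, where $\epsilon\le1$. It has no dense change, since $\Phi<60v=K$. A cut is inside a zone if it separates two points of that zone. If a variate has at most one cut inside the zone of one of its spikes, then the segment containing the spike includes at least $v+1$ points of the zone. These contribute at least $4-4/v$ to the cost. So the cost of a variate plus $\alpha$ times its number of cuts is
\begin{itemize}
\item at least $n_0\eta^2/2=10$ if it has no cut;
\item at least $10-8/v$ if it has a cut, but neither of its zones has two of its cuts inside;
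\item at least $8-4/v$ if exactly one zone has two of its cuts inside, and at least $8$ if both do.
\end{itemize}
Let $U$ be the set of vertices whose zones have at least two change times inside, and let $r$ be the number of edges not covered by $U$. Then
\[
\Phi\ge4|U|+3v(8-8/v)+4r .
\]
Adding one endpoint of each uncovered edge to $U$ gives a cover of size at most
\[
|U|+r\le(\Phi-24v+24)/4\le(1+13\epsilon)v^*+7 .
\]
Small graphs can be solved directly, so finding such a segmentation is NP-hard for small enough $\epsilon$. \QEDB

\noindent\textbf{Proof of Theorem~\ref{thm:main}}: Step 1 examines $\mathcal{O}(|I_k|^2)$ pairs $(t,v)$ for block $k$, each in $\mathcal{O}(d)$ operations. Steps 2 and 4 are $d$ runs of the optimal partitioning recursion of Jackson et al.\ (2005). Step 3 is one such run, with $\mathcal{O}(d)$ operations per segment. The total is $\mathcal{O}(dn^2)$.

All sparse changes of $\hat M$ lie in $T\setminus\hat D$. By the first inequality of Lemma~\ref{lem:H}, $\Cost(\hat M)+\Pen(\hat M)$ is therefore at most the minimum of (\ref{eq:dp}). By the second inequality, every $M'$ with dense set $D$ and with all its sparse changes in $T$ satisfies
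\begin{equation}\label{eq:compare}
\Cost(\hat M)+\Pen(\hat M)\le\Cost(M')+4\alpha N(M')+K|D|+\beta|T| .
\end{equation}
We construct $M'$ from the segmentation $M^\circ$ of Lemma~\ref{lem:round}.

Call alarm $k\le q$ \emph{free} if neither $I_k$ nor $I_{k+1}$ contains a change time of $M$. At most $2m(M)$ alarms are not free. If $k$ is free, then $M^\circ$ has no change in $\{u_{k-1}+1,\dots,u_k\}$. The interval $I_k^+=(u_{k-1},u_k+1]$ then lies within a single segment of $M^\circ$ in every variate.

Let $\mathcal{K}$ be the larger of the two parity classes of free alarms. The intervals $I_k^+$ with $k\in\mathcal{K}$ are disjoint, and
\begin{equation}\label{eq:T}
|T|\le3q\le6|\mathcal{K}|+6m(M).
\end{equation}
For each $k\in\mathcal{K}$ and each variate with $G_i(u_{k-1},t_k,u_k+1)>12\alpha$, add cuts at $u_{k-1}$, $t_k$ and $u_k+1$, unless they are already segment boundaries. Call the result $M'$. Its sparse changes lie in $T$.

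Insert all the outer cuts first. This does not increase the cost, and it makes $I_k^+$ a segment of each variate concerned. The cut at $t_k$ then lowers the cost of variate $i$ by exactly $G_i(u_{k-1},t_k,u_k+1)$. At most three cuts were added for each pair $(i,k)$, so
\begin{align*}
\Cost(M')+4\alpha N(M')&\le\Cost(M^\circ)+4\alpha N(M^\circ)-\sum_{k\in\mathcal{K}}W(u_{k-1},t_k,u_k+1)\\
&\le\Cost(M^\circ)+8\alpha N(M)-6\beta|\mathcal{K}| .
\end{align*}
Substitute this and (\ref{eq:T}) into (\ref{eq:compare}). The terms in $|\mathcal{K}|$ cancel, and Lemma~\ref{lem:round} completes the proof. \QEDB

\noindent\textbf{Proof of Theorem~\ref{thm:oracle}}: Put $\Psi(M)=Lm(M)+\sqrt{dL}\,|D|+AN(M)$. Then
\[
\psi(M)\le\Psi(M),\qquad x(M)\le8\Psi(M),\qquad\Pen(M)=d|D|+\Lambda\Psi(M).
\]
Let $M_0$ minimise the right-hand side in the theorem. Form $M^*$ by declaring a change of $M_0$ dense if $A|\Sc_t|>\sqrt{dL}$, and sparse otherwise. Then $B(M^*)\le B(M_0)$ and $\Psi(M^*)=\psi(M_0)$. We use hats and stars for quantities evaluated at $\hat M$ and $M^*$.

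Let $Z(M)=\|(\Pi_M-\Pi_\emptyset)\varepsilon\|^2-d|D|$. Up to a term not depending on $M$,
\[
\Cost(M)+d|D|=B(M)-2\langle\Pi_M\theta,\varepsilon\rangle-Z(M).
\]
Theorem~\ref{thm:main} therefore gives
\begin{equation}\label{eq:basic}
\hat B+\Lambda\hat\Psi\le B^*+(C_0+1)\Lambda\Psi^*+\hat Z-Z^*+2\langle(\Pi_{\hat M}-\Pi_{M^*})\theta,\varepsilon\rangle .
\end{equation}

To bound $Z$, we separate the dense and sparse changes. Let $\Pi_D$ be the projection for the segmentation with only the dense changes $D$. Then $\|(\Pi_M-\Pi_\emptyset)\varepsilon\|^2$ is the sum of
\[
X_D=\|(\Pi_D-\Pi_\emptyset)\varepsilon\|^2\sim\chi^2_{d|D|}\qquad\text{and}\qquad X_M=\|(\Pi_M-\Pi_D)\varepsilon\|^2\sim\chi^2_{N(M)} .
\]
Apply Lemma~\ref{lem:chi} to the first with $x=8L|D|$, and to the second with $x=x(M)$. By Lemma~\ref{lem:kraft}, outside an event of probability $6n^{-6}$ we have, for all $M$,
\[
\big|X_D-d|D|\big|\le16(\sqrt{dL}+L)|D|,\qquad 0\le X_M\le2N(M)+3x(M).
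\]
Hence $|Z(M)|\le42\Psi(M)$.

For fixed $M\ne M^*$, the variable $\langle(\Pi_M-\Pi_{M^*})\theta,\varepsilon\rangle$ is centred Gaussian with variance at most $2\{B(M)+B^*\}$. Also $\sum_{M\ne M^*}e^{-x(M)-x^*}\le2n^{-6}$. So, outside a further event of probability $2n^{-6}$, we have for all $M$ and all $\eta>0$
\begin{align*}
2\langle(\Pi_M-\Pi_{M^*})\theta,\varepsilon\rangle&\le4\sqrt{\{B(M)+B^*\}\{x(M)+x^*\}}\\
&\le\eta\{B(M)+B^*\}+\frac{32}{\eta}\{\Psi(M)+\Psi^*\}.
\end{align*}
Take $\eta=148/\Lambda<1/2$, so that $42+32/\eta\le\Lambda/2$. Then (\ref{eq:basic}) gives
\[
(1-\eta)\hat B+\frac\Lambda2\hat\Psi\le(1+\eta)B^*+(C_0+2)\Lambda\Psi^* .
\]
Divide by $1-\eta$, and note that $(1+\eta)/(1-\eta)\le1+4\eta$ and $8n^{-6}\le n^{-4}$. This proves the theorem, even with $\Psi(\hat M)$ in place of $\psi(\hat M)$. \QEDB

\noindent\textbf{Proof of Corollary~\ref{cor:loc}}: Let $h=\min\{\delta_{i,k},e_{i,k}\}$. On $(\tau_k-h,\tau_k+h]$, row $i$ of $\Pi_{\hat M}\theta$ is constant, while row $i$ of $\theta$ has a single jump at the centre. The squared error there is at least $h\Delta_{i,k}^2/2$. For each variate, every time point lies in at most two of these intervals. The double sum is thus at most $4B(\hat M)$. Now take $M$ to be the true segmentation in Theorem~\ref{thm:oracle}. \QEDB

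\noindent\textbf{Proof of Theorem~\ref{thm:lower}}: We first use the fact that $\tilde M$ must detect changes, and then that it must attribute them.

\emph{Detection.} If $\theta=0$, then $\tilde M=\emptyset$ with probability at least $0.9$. Suppose instead that $\theta$ is zero except for $s$ entries $\pm z$ in a single column. The oracle value is at most $2\pen(s)$, while $B(\emptyset)\ge sz^2/2$. So if $sz^2>4R\,\pen(s)$, then $\tilde M\ne\emptyset$ with probability at least $0.9$. Every mixture of such alternatives is then at total variation distance at least $0.8$ from the null.

Choose the column, the support $S$ and the signs uniformly at random. The $\chi^2$-divergence of the mixture from the null is at most $n^{-1}\mathbb{E}\{\cosh(z^2)^{|S\cap S'|}\}$, where $S'$ is an independent copy of $S$. If this is at most $1$, the total variation distance is at most $1/2$, and so $\pen(s)\ge sz^2/(4R)$. Taking $s=1$ and $z^2=L$ gives
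\begin{equation}\label{eq:low1}
\pen(1)\ge L/(4R).
\end{equation}
If $d\le5^8L$, then $\psi(p)\le CL$ for all $p$ and we are done. Assume that $d>5^8L$, and let $s_0=\lceil\sqrt{dL}\,\rceil\le2\sqrt{dL}\le d/2$. Comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4) bounds the expectation above by $\exp\{(s^2/d)(\cosh z^2-1)\}$. For $s=s_0$ and $z^2=1/2$ this is at most $n$. Hence
\begin{equation}\label{eq:low2}
\pen(s_0)\ge\sqrt{dL}/(8R).
\end{equation}
Together with (\ref{eq:low1}), this settles $p\ge s_0$.

\emph{Attribution.} Let $p<s_0$ and $z^2=\frac14\log(d/L)$. Suppose, for a contradiction, that
\begin{equation}\label{eq:low3}
R\,\pen(p)<\min\{pz^2/4,\ \sqrt{dL}/(8R)\}.
\end{equation}
Let $\mathbb{P}_S$ be the law of the data when $\theta_{i,1}=z$ for $i\in S$ and all other entries vanish. Let $\tilde S$ be the affected set of $\tilde M$ at time $1$. For $|S|=p$ the oracle value is at most $\pen(p)$, and each variate in $S\setminus\tilde S$ contributes at least $z^2/2$ to $B(\tilde M)$. By (\ref{eq:low2}) and (\ref{eq:low3}), with probability at least $0.9$ we have both $|\tilde S|<s_0$ and $|S\cap\tilde S|\ge p/2$.

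Replace $\tilde S$ by the empty set whenever $|\tilde S|\ge s_0$. If $S$ is uniform among sets of size $p$, and $i$ is uniform in $S$, it follows that $\mathbb{P}(i\in\tilde S)\ge0.45$.

On the other hand, given $S_0=S\setminus\{i\}$, the index $i$ is uniform on at least $d/2$ values. By the Cauchy--Schwarz inequality,
\[
\mathbb{P}_{S_0\cup\{i\}}(i\in\tilde S)\le\{e^{z^2}\mathbb{P}_{S_0}(i\in\tilde S)\}^{1/2}.
\]
Since $\sum_i\mathbb{P}_{S_0}(i\in\tilde S)\le s_0$, averaging over $i$ gives
\[
\mathbb{P}(i\in\tilde S)\le(2e^{z^2}s_0/d)^{1/2}\le2(L/d)^{1/8}\le0.4 .
\]
So (\ref{eq:low3}) is false. As $A\le2\log(d/L)$, its negation and (\ref{eq:low1}) give $\pen(p)\ge c\psi(p)/R^2$. \QEDB

\noindent\textbf{Proof of Theorem~\ref{thm:local}}: Draw an independent standard Gaussian matrix $\varepsilon'$. The matrices $Y^\pm=(Y\pm\varepsilon')/\sqrt2$ are independent, and each follows (\ref{eq:model}) with mean $\theta/\sqrt2$. For a given window, write their contrasts as $Z_i^\pm=\zeta_i/\sqrt2+\xi_i^\pm$, where $\xi_i^\pm\sim N(0,1)$.

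Run SPLIT on $Y^+$ with $\Lambda=300$. By the proof of Theorem~\ref{thm:oracle}, with probability at least $1-n^{-4}$ the output satisfies (i) with $\Psi$ in place of $\psi$ on the left. We now pass twice through the $\mathcal{O}(n\log n)$ windows, adding changes in a way that never increases $B+\Psi$. Note that if variate $i$ has no change inside a window, then cutting it at $t-h$, $t$ and $t+h$ lowers $B$ by at least $\zeta_i^2$. Cuts at existing boundaries are ignored.

\emph{First pass.} At each window, let $S$ be the set of variates which currently have no change inside it and have $(Z_i^+)^2>\Lambda A$. If $\sum_{i\in S}\{(Z_i^+)^2-\Lambda A\}>\Lambda L$, give these variates the three cuts as sparse changes.

There are at most $n^2$ windows. By Lemmas~\ref{lem:chi} and~\ref{lem:kraft}, outside an event of probability $n^{-5}$,
\[
\sum_{i\in S'}(\xi_i^+)^2\le2|S'|+3(8L+A|S'|)\le24(L+A|S'|)
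\]
for all windows and all sets $S'$. Since $(Z_i^+)^2\le\zeta_i^2+2(\xi_i^+)^2$, an insertion lowers $B$ by at least $(\Lambda-48)(L+A|S|)$. It raises $\Psi$ by at most $3(L+A|S|)$.

Whether or not an insertion is made, any set $S'$ of variates left without a change inside the window has $\sum_{i\in S'}(Z_i^+)^2\le\Lambda(L+A|S'|)$. As $\zeta_i^2\le4(Z_i^+)^2+4(\xi_i^+)^2$,
\begin{equation}\label{eq:pass1}
\sum_{i\in S'}\zeta_i^2\le C(L+A|S'|).
\end{equation}

\emph{Second pass.} For each window, let $U$ be the set of variates with no change inside it at the end of the first pass. This set is independent of $Y^-$. Put
\[
X=\sum_{i\in U}\{(Z_i^-)^2-1\},\qquad\nu=\tfrac12\sum_{i\in U}\zeta_i^2,\qquad K_0=L+\sqrt{dL}.
\]
If no dense change currently lies inside the window and $X>\Lambda K_0$, add the three cuts as dense changes.

By Lemma~\ref{lem:chi} with $x=8L$, outside an event of probability $2n^{-6}$ we have $|X-\nu|\le\nu/2+48K_0$ for all windows. An insertion then lowers $B$ by at least $2\nu\ge3K_0$, and raises $\Psi$ by at most $3K_0$. This proves (i).

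If a window ends with no dense change inside it, then $X\le\Lambda K_0$, and so $\sum_{i\in U}\zeta_i^2\le CK_0$. Together with (\ref{eq:pass1}), this proves (ii). The failure probabilities sum to at most $2n^{-4}$, and the two passes take $\mathcal{O}(dn\log^2n)$ operations. \QEDB

\noindent\textbf{Proof of Theorem~\ref{thm:mixed}}: We use two standard facts about these families. First, if $\bar y_J$ is the sample mean of variate $i$ on $J$, then
\[
\sum_{t\in J}\ell_{i,t}(\mu)-\C_i(J)=2|J|\,\KL_i(\bar y_J,\mu),
\]
where $\KL_i$ is the Kullback--Leibler divergence within the family. Second, if the true mean equals $\mu$ throughout $J$, then $X_{i,J}=|J|\KL_i(\bar y_J,\mu)$ obeys the Chernoff bound $\mathbb{P}(X_{i,J}>x)\le2e^{-x}$. Hence $\mathbb{E}e^{X_{i,J}/2}\le3$.

Let $M^*$ be the true segmentation, with a change declared dense exactly when $\kappa A|\Sc_{\tau_k}|>d$. For any $M$, let $X(M)$ be the sum of $X_{i,J}$ over the segments of the common refinement of $M$ and $M^*$. These terms are independent, and there are at most
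\[
r(M)=d(1+|D|+|D^*|)+N(M)+N(M^*)
\]
of them. By Markov's inequality and Lemma~\ref{lem:kraft}, with probability at least $1-2n^{-5}\geq1-n^{-4}$ we have, for all $M$,
\begin{equation}\label{eq:X}
X(M)\le2r(M)\log3+2x(M)+10L\le C(d+L)+\frac C\Lambda\{\Pen(M)+\Pen(M^*)\}.
\end{equation}

On a segment $J$ of the common refinement of $\hat M$ and $M^*$, the true and fitted means are constants $\mu$ and $\hat\mu$. The triangle inequality and $\mathfrak{h}_i^2\le\KL_i$ give
\[
|J|\mathfrak{h}_i^2(\mu,\hat\mu)\le2|J|\{\KL_i(\bar y_J,\mu)+\KL_i(\bar y_J,\hat\mu)\}=\sum_{t\in J}\{\ell_{i,t}(\hat\mu)-\ell_{i,t}(\mu)\}+4X_{i,J}.
\]
Summing, and using $\Cost(M^*)\le\sum_{i,t}\ell_{i,t}(\theta_{i,t})$, we obtain
\[
\sum_{i,t}\mathfrak{h}_i^2(\theta_{i,t},\hat\theta_{i,t})+\Pen(\hat M)\le\{\Cost(\hat M)+\Pen(\hat M)-\Cost(M^*)\}+4X(\hat M).
\]
By Theorem~\ref{thm:main}, the term in braces is at most $C\Lambda\sum_k[L+\min\{\kappa A|\Sc_{\tau_k}|,d\}]$. The same bound holds for $\Pen(M^*)$. Apply (\ref{eq:X}), with $\Lambda$ large enough that the coefficient of $\Pen(\hat M)$ on the right is at most $1/2$. \QEDB

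\end{document}
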